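# A short proof of the error bound for the kernel estimator of the Lambda measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Miró Pina, Joly and Siri-Jégousse estimate the density $\nu$ of the measure $x^{-2}\Lambda(dx)$ of a multiple-merger coalescent by smoothing estimated merger rates with a compactly supported Hölder kernel. Their main theorem bounds the $L_1$ error away from $0$. We prove this bound from a single identity, using only the variance of the binomial law and a union bound. The idea is to treat the mergers of intensity below $1/m$, where $m$ is the sample size, as part of the error in the rates. As in the original proof, $\nu$ is extended by zero to the right of $1$, and the constant multiplying $\Lambda[0,1/m]$ may depend on $m$ and on the window. We show that this dependence cannot be removed, and that our proof gives the smallest value of this constant that is valid for all $\nu$.

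## 1 Introduction

The $\Lambda$-coalescents [Pitman, 1999, Sagitov, 1999] model genealogies in which more than two lineages can merge at once. Their dynamics are encoded by a finite measure $\Lambda$ on $[0,1]$, which one would like to recover from genetic data. Koskela et al. [2018] studied a Bayesian non-parametric approach to this problem. Miró Pina et al. [2023] proposed to estimate the merger rates of a sample of size $m$ first, and then to smooth these rates with a kernel. Their Theorem 2.1 controls the error of the second step.

The only proof of this theorem that we know of is the original one. It combines three propositions: a smoothing estimate with an auxiliary parameter, a stability estimate for the rates, and a uniform approximation theorem for Bernstein polynomials. The last of these goes back to Popoviciu [1935] and is quoted without proof. A separate argument then handles the singularity of $\nu$ at $0$, through an unspecified bound on a Bernstein polynomial divided by $y^2$.

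In this note we replace these steps by one identity whose three terms are estimated directly. No approximation theorem is quoted. The singularity at $0$ is handled by the same estimate as the error in the rates.

The ingredients have earlier sources. The comparison of $\nu$ with its convolution by the kernel and the threshold $1/m$ come from Miró Pina et al. [2023]. Splitting $\Lambda$ at $1/m$ and viewing the lower part as noise also appears in Yuan [2013], for a different purpose. The one-line binomial estimate that we use, and reprove, is due to Kac [1938]; see also Mathé [1999] and Cui and Pillichshammer [2023]. For binomial mixtures, Lee et al. [2025] analyse a closely related kernel estimator. They obtain sharper bias bounds for bounded and smooth mixing densities, whereas here $\nu$ may be unbounded and of infinite mass. Our contribution is to truncate the rates before smoothing them, and to identify the resulting constant.

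### Summary of the method

1. Compare the estimated rates with the rates of the coalescent whose measure is $\Lambda$ restricted to $[1/m,1]$. A union bound controls the rates that have been discarded.
2. The truncated measure $\nu$ is finite. Each of its events, of intensity $y$, involves a binomial fraction of the sample, with mean $y$ and variance at most $1/(4m)$. This bounds the cost of replacing the fraction by $y$.
3. What remains is a local average of $\nu$, which is controlled by its modulus of continuity.

## 2 Results

### 2.1 Definition of the estimator and error bound

Let $\Lambda(dy)=y^2\nu(y)\,dy$ be a finite measure on $[0,1]$, where $\nu$ is a non-negative measurable function. We set $\nu=0$ outside $(0,1]$ and write $\nu(A)=\int_A\nu(y)\,dy$. For $m\ge2$, the rate at which some $j$ of $m$ lineages merge is

$$
r_{m,j}=\int_0^1B_j^m(y)\,\nu(y)\,dy,\qquad B_j^m(y)=\binom mj y^j(1-y)^{m-j},\qquad 2\le j\le m .
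$$

We denote by $S_y$ a binomial variable with parameters $m$ and $y$, so that $B_j^m(y)=\mathbb P(S_y=j)$.

Fix $\tau>0$. The kernel is built from a function $\phi:\mathbb R\to[0,\infty)$ of integral $1$, vanishing outside $[-\tau,\tau]$, such that

$$
|\phi(u)-\phi(v)|\le c\,|u-v|^\alpha\qquad(u,v\in\mathbb R). \tag{1}
$$

Here $0<\alpha\le1$, since (1) with $\alpha>1$ would force $\phi$ to be constant. For a window $h>0$, put

$$
K_h(x)=h^{-1}\phi(x/h),\qquad I=[m^{-1}+\tau h,\,1].
$$

Given any real vector $\hat r_m=(\hat r_{m,j})_{2\le j\le m}$ of estimated rates, the estimator of Miró Pina et al. [2023] is

$$
\hat\nu_{m,h}(x)=\sum_{j=2}^mK_h\Big(x-\frac jm\Big)\,\hat r_{m,j},\qquad x\in I .
$$

We write $\|\cdot\|_{1,I}$ for the $L_1$ norm on $I$, and define the modulus of continuity by

$$
\omega_\nu(x,\delta)=\sup_{y\in\mathbb R:\,|y-x|\le\delta}|\nu(y)-\nu(x)| .
$$

Finally, let

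$$
w_j=\int_IK_h\Big(x-\frac jm\Big)dx\in[0,1],\qquad C_{m,h}=\sup_{0<y\le1/m}\ \frac1{y^{2}}\sum_{j=2}^mw_jB_j^m(y). \tag{2}
$$

**Theorem 2.1.** *For $\nu$ and $\phi$ as above, every $m\ge2$, every $h>0$ and every vector $\hat r_m$,*

$$
\|\hat\nu_{m,h}-\nu\|_{1,I}\le\sup_{x\in I}\omega_\nu(x,\tau h)+C_{m,h}\,\Lambda[0,1/m]+2^{-\alpha}c\,\frac{\nu[1/m,1]}{h^{1+\alpha}m^{\alpha/2}}+\|\hat r_m-r_m\|_1 . \tag{3}
$$

*Moreover, $C_{m,h}\le\binom m2$.*

The proof is given in Appendix A.

Inequality (3) implies Theorem 2.1 of Miró Pina et al. [2023], with the constants that their proof produces. Their factor $1.5c$ is replaced by $2^{-\alpha}c$. Their constant $C$ is an upper bound for $y^{-2}\sum_jK_h(x-j/m)B_j^m(y)$ over $x\in I$ and $0<y\le1/m$, and integrating over $x\in I$ shows that $C_{m,h}\le C$. We do not need their assumptions that $\phi$ is even and bounded by $1$.

Our convention for $\omega_\nu$ is the one used in the proof of their Proposition 7.1, where the increments of $\nu$ are integrated over $\mathbb R$. Remark 5.1 treats the other possible convention.

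### 2.2 The size of the constant

The original statement does not say on which parameters $C$ may depend. The next result shows that no admissible value is better than $C_{m,h}$.

**Proposition 2.1.** *Fix $m$, $h$ and $\phi$ as in Theorem 2.1.*

1. *We have $C_{m,h}\le c\,m^{1-\alpha}h^{-1-\alpha}$. In particular, for a Lipschitz kernel, $C_{m,h}\le c/h^2$ for all $m$.*
2. *Suppose that (3) holds for $\hat r_m=r_m$ and all continuous $\nu$, with a number $C$ in place of $C_{m,h}$ and any number in place of $2^{-\alpha}c$. Then $C\ge C_{m,h}$.*

The proof is given in Appendix B. It is not needed for Theorem 2.1.

## 3 An example

One could hope for constants that depend on $\nu$ and $\phi$ but not on $(m,h)$. We show that, for every even $\phi$ as above, this fails for some $\nu$ that is continuous on $(0,1]$.

Take $m\ge3$ and $h=1/(\tau m)$. Then $I=[2/m,1]$ and $w_2=1/2$. For $1/(2m)\le y\le1/m$,

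$$
B_2^m(y)\ge\binom m2\frac1{4m^2}\Big(1-\frac1m\Big)^{m-2}\ge\frac1{12e}. \tag{4}
$$

In particular $C_{m,h}\ge m^2/(24e)$, so the bound $\binom m2$ has the right order for this window.

We choose integers $m_k$ and functions $g_k$ inductively, starting from $m_1=3$. Given $m_k$, let $g_k$ be a continuous probability density vanishing outside $[1/(2m_k),1/m_k]$. Then take $m_{k+1}\ge2m_k$ so large that $\sum_{i\le k}m_i^{7/4}g_i\le m_{k+1}^{1/8}$ everywhere. Put

$$
\nu=\sum_{k\ge1}m_k^{7/4}g_k .
$$

This function is continuous on $(0,1]$, and $\Lambda[0,1]\le\sum_km_k^{-1/4}<\infty$.

Now let $m=m_k$, $h=1/(\tau m)$ and $\hat r_m=r_m$. On $[1/m,\infty)$ we have $0\le\nu\le m^{1/8}$. With fixed constants in place of $C_{m,h}$ and $2^{-\alpha}c$, the right-hand side of (3) is therefore $O(m^{1+\alpha/2+1/8})=O(m^{13/8})$. By (4), the left-hand side is at least

$$
w_2\,r_{m,2}-\nu(I)\ge\frac{m^{7/4}}{24e}-m^{1/8}.
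$$

Since $7/4>13/8$, the inequality with fixed constants fails for large $k$.

## 4 Discussion

The second and fourth terms of (3) have a common origin: together they bound the distance between the estimated rates and those of the truncated coalescent. Once this is recognised, the kernel is only ever integrated against a finite measure, and a variance computation suffices.

Like the original theorem, (3) is a deterministic inequality for finite $m$. Whether its right-hand side tends to $0$ depends on the behaviour of $\nu$ at the endpoints, on the choice of $h$, and on the accuracy of $\hat r_m$. We have not considered how the rates are estimated from the site frequency spectrum.

## 5 Appendix A: Proof of Theorem 2.1

*Proof.* Write $K=K_h$. The rates of the truncated coalescent are

$$
\rho_j=\int_{1/m}^1B_j^m(y)\,\nu(y)\,dy .
$$

For $x\in I$, the function $y\mapsto K(x-y)$ is a probability density that vanishes for $|y-x|\ge\tau h$, hence for $y\le1/m$. Therefore

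$$
\begin{aligned}
\hat\nu_{m,h}(x)-\nu(x)={}&\sum_{j=2}^mK\Big(x-\frac jm\Big)(\hat r_{m,j}-\rho_j)\\
&+\int_{1/m}^1\mathbb E\Big[K\Big(x-\frac{S_y}m\Big)-K(x-y)\Big]\nu(y)\,dy\\
&+\int_{\mathbb R}K(x-y)\big(\nu(y)-\nu(x)\big)\,dy .
\end{aligned}\tag{5}
$$

Indeed, the sum telescopes: the values $S_y=0,1$ contribute nothing to the expectation, and $K(x-y)\nu(y)=0$ for $y\notin[1/m,1]$.

Since $w_j\le1$, the first term of (5) has $L_1(I)$ norm at most

$$
\sum_{j=2}^mw_j|\hat r_{m,j}-\rho_j|\le\|\hat r_m-r_m\|_1+\int_0^{1/m}\sum_{j=2}^mw_jB_j^m(y)\,\nu(y)\,dy\le\|\hat r_m-r_m\|_1+C_{m,h}\,\Lambda[0,1/m].
$$

Here $C_{m,h}\le\binom m2$, because a union bound over pairs gives $\sum_{j\ge2}B_j^m(y)=\mathbb P(S_y\ge2)\le\binom m2y^2$.

By (1) and Jensen's inequality, the expectation in the second term is bounded in absolute value by

$$
\frac c{h^{1+\alpha}}\,\mathbb E\Big|\frac{S_y}m-y\Big|^\alpha\le\frac c{h^{1+\alpha}}\Big(\frac{y(1-y)}m\Big)^{\alpha/2}\le\frac{2^{-\alpha}c}{h^{1+\alpha}m^{\alpha/2}} .
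$$

The second term is thus bounded by this quantity times $\nu[1/m,1]$.

The third term is an average of increments $\nu(y)-\nu(x)$ with $|y-x|\le\tau h$, so its absolute value is at most $\omega_\nu(x,\tau h)$.

Since $I$ has length at most $1$, adding the three bounds gives (3). $\square$

**Remark 5.1.** Let $\omega_\nu^\circ$ be the modulus of continuity in which the supremum is restricted to $y\in[0,1]$. If $\nu(1)=0$, then $\omega_\nu^\circ(x,\tau h)=\omega_\nu(x,\tau h)$ on $I$. In general, an increment with $y>1$ has absolute value $\nu(x)$ and occurs only when $x>1-\tau h$. The same proof therefore gives (3) with $\omega^\circ_\nu$ in place of $\omega_\nu$ and with the additional term

$$
\nu\big(I\cap[1-\tau h,1]\big)\le\nu[1/m,1].
$$

This term can be absorbed into the third term of (3) if the constant there is allowed to depend on $m$ and $h$.

It cannot simply be omitted. Take $\nu=1$ on $(0,1]$, an even $\phi$, a fixed $h<1/\tau$, and $\hat r_{m,j}=r_{m,j}=1/(m+1)$. As $m\to\infty$, the right-hand side of (3), written with $\omega_\nu^\circ$, tends to $0$. On the other hand, $\hat\nu_{m,h}(x)$ is a Riemann sum that approaches $\int_0^1K_h(x-y)\,dy$ uniformly on $I$. This limit is continuous and equals $1/2$ at $x=1$, so the left-hand side does not tend to $0$.

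## 6 Appendix B: Proof of Proposition 2.1

*Proof of 1.* For $x\in I$ we have $K_h(x-1/m)=0$, so (1) gives

$$
K_h\Big(x-\frac jm\Big)\le\frac{c}{h^{1+\alpha}}\Big(\frac{j-1}m\Big)^\alpha .
$$

The left-hand side vanishes for $x\ge j/m+\tau h$, so the integral defining $w_j$ runs over an interval of length at most $(j-1)/m$. Hence

$$
w_j\le c\,\Big(\frac{j-1}{mh}\Big)^{1+\alpha}\le c\,\frac{j(j-1)}{(mh)^{1+\alpha}} .
$$

The claim follows from (2) and $\mathbb E[S_y(S_y-1)]=m(m-1)y^2$. $\square$

*Proof of 2.* Let $\nu$ be a continuous probability density with compact support in $(0,1/m)$, and take $\hat r_m=r_m$. Then $\nu$ vanishes on $[1/m,\infty)$, so the first, third and fourth terms on the right of (3) are zero. The left-hand side equals $\sum_jw_jr_{m,j}$. The assumed inequality thus reads

$$
\int_0^{1/m}\sum_{j=2}^mw_jB_j^m(y)\,\nu(y)\,dy\le C\int_0^{1/m}y^2\,\nu(y)\,dy .
$$

Letting $\nu$ concentrate at a point $y\in(0,1/m)$ gives $\sum_jw_jB_j^m(y)\le Cy^2$. By continuity this also holds at $y=1/m$, and so $C\ge C_{m,h}$. $\square$
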